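# Multi-Classification by Many Categorical Features via Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a generalization bound for classifiers based on grid clustering that does not contain the number of partition cells. The bounds of Seldin and Tishby pay for the information that the clusters preserve about the features, and also for the product $\prod_i m_i$ of the cluster cardinalities, which is exponential in the number of features. We keep the information term, with the same leading constant. Up to logarithms, we replace the product by the sum $\sum_i m_i$ times an effective number of cells. This number accounts for both the softness of the clustering and the dependencies between the features, and it can stay bounded as the dimension grows. The data distribution and the labeling of the cells are unrestricted. Lower bounds show that the leading constant is optimal and that the effective number of cells must be paid for every clustering and every feature distribution.

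## 1. Introduction

A categorical feature with many values is hard to learn from unless its values are grouped. Grid clustering groups the values of each of $d$ features separately, by stochastic mappings $q_i$ from the $n_i$ values of $X_i$ to $m_i$ clusters. A table then assigns a prediction to every cell of the resulting grid. In collaborative filtering with five clusters of viewers and five clusters of movies, the table has 25 entries. With a hundred features and only two clusters for each, it has $2^{100}$.

The size of the table may greatly overstate its ability to overfit. When the features are dependent, the data visit a small part of the grid. When the clustering is soft, each example is spread over many cells, and the table cannot separate examples that are spread in similar ways. It is natural to look for a bound that counts only what the table can distinguish. The difficulty is that this depends on the clustering, which is learned from the same sample.

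Seldin and Tishby (2008) bounded the generalization gap in terms of the information $B=\sum_i n_iI_U(X_i;C_i)$ preserved by the clusters and a table cost of $(\prod_i m_i)\ln n_y$, where $n_y$ is the number of labels. They pointed out that the table cost confines the result to low dimensions, and proposed using dependencies between the features to go further. The strongest bound for this model that we know of is the KL form of their result (Seldin, 2009; Seldin & Tishby, 2010), which has the same table cost. The latter work treats high dimensions by changing the model to a tree of small tables.

Related results exist for general stochastic encoders. Shamir, Sabato and Tishby (2010) study a fixed encoder. Goldfeld et al. (2020) relate the convergence of the output of a fixed Gaussian channel to its $\chi^2$-information. Sefidgaran, Zaidi and Krasnowski (2023) allow a learned encoder and an arbitrary decoder. Their complexity term is a divergence involving the representations of a whole double sample, which must still be bounded for any particular model.

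In this paper we replace $\prod_i m_i$ by $M\sum_i m_i$, up to logarithms. Here $M$ is the exponential of the order-two information (Sibson, 1969) between an example and its cell. The bound holds simultaneously for all clusterings and all tables, and the coefficient of $B$ is unchanged. In one of our applications the sufficient sample size drops from order $n+2^d$ to order $n+d$ up to logarithms, although the clustering alone has $nd$ free parameters.

The proof draws on three known ideas:

- chaining of PAC-Bayesian bounds (Audibert & Bousquet, 2007);
- averaging several draws from a posterior (Langford, Seeger & Megiddo, 2001);
- obtaining short descriptions of functions from online learning or boosting (Zhang, 2002; Trevisan, Tulsiani & Vadhan, 2009).

The new step is to compress the table in a way that preserves both its loss and the first-order response of that loss to changes in the clustering. This is what saves the leading constant.

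## 2. A Brief Review of PAC-Bayesian and Regret Bounds

Let $S=(z_1,..,z_N)$ and $S'=(z'_1,..,z'_N)$ be independent i.i.d. samples from a distribution $p$ on a finite set. Throughout, $N\ge8$ and $0<\delta<1$. We write $pf$, $\hat pf$ and $\hat p'f$ for the means of $f$ under $p$, on $S$ and on $S'$. The root mean square of $f$ on the double sample $T=(S,S')$ is $\|f\|_T$. The divergence between two Bernoulli distributions is denoted by $\mathrm{kl}$. The symbol $\lesssim$ hides an absolute constant.

**Theorem 1** (McAllester, 1999; Maurer, 2004)**.** *Let $\{f_h\}$ be a countable family of functions with values in $[0,1]$ and let $P$ be a prior on it. With probability at least $1-\delta$, for all distributions $\rho$:*

$$\mathrm{kl}(\mathbb E_\rho\,\hat pf_h\,\|\,\mathbb E_\rho\, pf_h)\le\frac{\mathrm{KL}(\rho\|P)+\ln(2\sqrt N/\delta)}{N}.$$

Bounds of this kind rest on the change of measure inequality

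$$\mathbb E_\rho G\le \mathrm{KL}(\rho\|P)+\ln\mathbb E_Pe^{G}.\tag{1}$$

We also use the following implication, obtained by integrating over a centered Gaussian $\lambda$ of variance $1/2$:

$$\mathbb Ee^{\lambda U}\le e^{\lambda^2/2}\ \text{ for all }\lambda\quad\Longrightarrow\quad\mathbb Ee^{U^2/4}\le\sqrt2.\tag{2}$$

Together they give a variance-sensitive bound of the type used by Audibert and Bousquet (2007).

**Lemma 1.** *For any countable family of real functions $\{\varphi_h\}$ and any prior $P$, there is a random variable $\xi(S,S')\ge1$ with $\mathbb E\xi\le\sqrt2$ such that for all $S$, $S'$ and finitely supported $\rho$:*

$$\mathbb E_\rho(\hat p'-\hat p)\varphi_h\le4\sqrt{\frac{\mathbb E_\rho\|\varphi_h\|_T^2\,\big(\mathrm{KL}(\rho\|P)+\ln\xi\big)}{N}}.$$

*Proof.* Let $v_t=\varphi_h(z'_t)-\varphi_h(z_t)$ and $U_h=\sum_tv_t/(\sum_tv_t^2)^{1/2}$, with $0/0=0$. Given the magnitudes $|v_t|$, the signs are independent and uniform, so (2) applies to $U_h$. Take $\xi=\mathbb E_Pe^{U_h^2/4}$. By (1), $\mathbb E_\rho U_h^2\le4(\mathrm{KL}(\rho\|P)+\ln\xi)$. Since $\sum_tv_t^2\le4N\|\varphi_h\|_T^2$, the Cauchy–Schwarz inequality gives the claim. ∎

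The last tool is a regret bound that adapts to the scale of the losses. It is Corollary 1 of Orabona and Pál (2018), applied with the entropic regularizer.

**Theorem 2.** *There is a deterministic rule that maps any vectors $v_0,..,v_{k-1}\in\mathbb R^{n_y}$ to a probability vector $u_k$, such that for every sequence of vectors, every $j$ and every probability vector $u$:*

$$\sum_{k<j}\langle u_k-u,v_k\rangle\le14\sqrt{\ln n_y}\,\Big(\sum_{k<j}\|v_k\|_\infty^2\Big)^{1/2}.$$

## 3. A Formal Definition of Grid Clustering and Its Effective Size

An example is a pair $z=(x,y)$ with $x\in\mathcal X_1\times..\times\mathcal X_d$ and $y\in\mathcal Y$, where $|\mathcal X_i|=n_i\ge2$ and $|\mathcal Y|=n_y\ge2$. The loss $l:\mathcal Y\times\mathcal Y\to[0,1]$ is arbitrary. Losses bounded by another constant are covered by scaling.

**Definition 1.** *A* grid clustering *$q$ consists of conditional distributions $q_i(c_i|x_i)$ on $\{1,..,m_i\}$, where $1\le m_i\le n_i$. It sends $x$ to the cell $c=(c_1,..,c_d)$ with probability $q(c|x)=\prod_iq_i(c_i|x_i)$. A* table *$g$ assigns a distribution $g(\cdot|c)$ over labels to every cell. A classifier is a pair $Q=(q,g)$.*

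The cardinalities $\bar m=(m_1,..,m_d)$ are part of $Q$. Let

$$\ell_g(c,y)=\sum_{y'}g(y'|c)\,l(y',y),\qquad f_{q,g}(x,y)=\sum_cq(c|x)\,\ell_g(c,y).$$

The expected and empirical losses are $L(Q)=pf_{q,g}$ and $\hat L(Q)=\hat pf_{q,g}$. With $\bar q_i=\frac1{n_i}\sum_{x_i}q_i(\cdot|x_i)$, the information term of Seldin and Tishby is

$$B=\sum_in_iI_U(X_i;C_i)=\sum_i\sum_{x_i}\mathrm{KL}\big(q_i(\cdot|x_i)\,\|\,\bar q_i\big).$$

Replacing $\bar q_i$ by another distribution can only increase the last sum. We put $D=\sum_im_i$, $n=\max_in_i$ and $\Lambda=\ln(4NDn\,n_y)$.

**Definition 2.** *The* effective number of cells *of $q$ on a sequence $T$ of $k$ examples with feature vectors $x^1,..,x^k$ is*

$$M_T(q)=\Bigg(\sum_c\sqrt{\frac1k\sum_tq(c|x^t)^2}\Bigg)^2.$$

*We write $\hat M=M_S(q)$ and $\bar M=\mathbb E_{S'}M_{S'}(q)$. In the expectation $q$ is held fixed and the sample is fresh.*

Neither quantity involves the labels or the table. By the Cauchy–Schwarz inequality,

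$$M_T(q)=\min_\pi\frac1k\sum_t\sum_c\frac{q(c|x^t)^2}{\pi(c)},\tag{3}$$

where $\pi$ ranges over distributions on the cells and $0/0=0$. Each inner sum is at least one. Taking $\pi$ to be the average of the $q(\cdot|x^t)$, or a product distribution, gives

$$1\le M_T(q)\le\min\Big\{k,\prod_i\mu_i\Big\},\qquad\mu_i=\min_{\pi_i}\max_{x_i}\sum_{c_i}\frac{q_i(c_i|x_i)^2}{\pi_i(c_i)}\le m_i.\tag{4}$$

For a deterministic clustering, $M_T$ is at most the number of occupied cells. For $T=(S,S')$ the definition gives $\sqrt{2M_T}\le\sqrt{M_S}+\sqrt{M_{S'}}$, and hence $M_T\le M_S+M_{S'}$.

The role of $M$ is easy to see when $q$ is fixed in advance. Let $R_S(q)=\mathbb E_\sigma\sup_g\frac1N\sum_t\sigma_tf_{q,g}(z_t)$, where the $\sigma_t$ are independent uniform signs. The supremum splits over the cells. After centering $l$ at $1/2$, the sub-Gaussian bound on the maximum over the $n_y$ labels in each cell gives

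$$2R_S(q)\le\sqrt{2M_S(q)\ln n_y/N}.\tag{5}$$

Symmetrization then gives, for either sign,

$$\mathbb E\sup_g\,\pm(p-\hat p)f_{q,g}\le2\,\mathbb ER_S(q)\le\sqrt{2\bar M\ln n_y/N}.\tag{6}$$

## 4. Generalization Bound for Multi-Classification with Many Features

The bound to be improved (Seldin, 2009; Seldin & Tishby, 2010) states that with probability at least $1-\delta$, for all $Q$:

$$\mathrm{kl}(\hat L(Q)\|L(Q))\le\frac{B+\ln\frac1\delta+\sum_im_i\ln n_i+(\prod_im_i)\ln n_y+\frac12\ln(4N)}N.\tag{7}$$

Define $\Psi(a,v)=\max\{u-a:\mathrm{kl}(a\|u)\le v\}$. Pinsker's inequality gives $\Psi(a,v)\le\sqrt{v/2}$, so (7) implies the main theorem of Seldin and Tishby (2008). Our main result is the following.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Let*

$$A=B+\ln\frac1\delta,\qquad K=(\hat M+\bar M)\Big(\sum_im_i\Big)\Lambda^2\ln n_y.$$

*For any distribution $p$, with probability at least $1-\delta$ over $S$, all classifiers $Q$ of all cardinalities satisfy*

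$$L(Q)\le\hat L(Q)+\sqrt{\frac{A+\kappa\,(A^{4/5}K^{1/5}+K)}{2N}}.\tag{8}$$

*On the same event, for all $Q$ and all $\eta\in[N^{-1/2},1]$:*

$$L(Q)\le\hat L(Q)+\max_{\substack{a\in[0,1]\\|a-\hat L(Q)|\le2\eta}}\Psi\Big(a,\frac{A+\kappa K/\eta^2}N\Big)+\kappa\sqrt{\frac{\eta A+K}N}.\tag{9}$$

For every $\alpha\in(0,1]$, the numerator in (8) is at most $(1+\alpha)A+O(K/\alpha^4)$. Thus, when $K=o(A)$, the gap is at most $(1+o(1))\sqrt{A/2N}$, however large the grid is. Form (9) retains the KL shape of (7) in the main term.

The quantity $\bar M$ depends on the distribution of the features. It is bounded for all distributions by (4), and from the sample in Section 5. When the grid is small, (7) is the better bound. One may always take the minimum of the two after replacing $\delta$ by $\delta/2$.

*Proof.* We approximate the table by a sequence of tables with increasingly long descriptions. Theorem 1, applied to the first of them, gives the main term. Lemma 1 handles the differences between consecutive tables. For these differences, a single hard clustering drawn from $q$ would add too much variance, so we average several draws. We first study this averaging and then construct the tables.

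**Averaged clusterings.** Fix an integer $r\ge1$. For each $i$, each $x_i\in\mathcal X_i$ and each $b\le r$, draw $h_{i,b}(x_i)\sim q_i(\cdot|x_i)$, all independently. Let $Z$ consist of $\bar m$, $r$ and these draws, and denote its law by $\rho_{q,r}$. Define the grid clustering $q^Z$ by

$$q_i^Z(c_i|x_i)=\tfrac1r\,\#\{b:h_{i,b}(x_i)=c_i\}.$$

Independence across the features gives $\mathbb E_Zq^Z(c|x)=q(c|x)$. Hence $\mathbb E_Zf_{q^Z,g}=f_{q,g}$ for every $g$.

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Let $\mathcal W$ be the set of functions $w(c)=\mathrm{clip}\big(\sum_ia_i(c_i)\big)$ with all $|a_i(c_i)|\le2$. This set is compact and symmetric, and it contains the constants $\pm1$. For a function $\Delta$ on the cells, define the seminorm

$$\|\Delta\|_x=\max_{w\in\mathcal W}\sum_cq(c|x)\,w(c)\Delta(c).$$

Given $q$ and a sequence $T=((x^t,y^t))_{t\le2N}$, we obtain a pseudometric on tables:

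$$\mathrm{dist}(g,g')^2=\frac1{2N}\sum_t\big\|\ell_g(\cdot,y^t)-\ell_{g'}(\cdot,y^t)\big\|_{x^t}^2.$$

Because $\pm1\in\mathcal W$, we have $\|f_{q,g}-f_{q,g'}\|_T\le\mathrm{dist}(g,g')$.

**Lemma 2.** *There is a prior $P$ on the possible values of $Z$ such that for all $q$ and $r$:*

$$\mathrm{KL}(\rho_{q,r}\|P)\le B_r:=rB+\sum_im_i\ln(rn_i+1)+2\ln(r+1).\tag{10}$$

*Moreover, for all tables $g,g'$:*

$$\mathbb E_Z\|f_{q^Z,g}-f_{q^Z,g'}\|_T^2\le\big(\mathrm{dist}(g,g')+1/r\big)^2.\tag{11}$$

*Proof.* Give $r$ probability $1/(r(r+1))$, and let each $m_i$ be uniform on $\{1,..,n_i\}$. The draws for feature $i$ form a string of length $rn_i$ over $m_i$ symbols. Give this string a probability proportional to its largest likelihood under an i.i.d. source (Shtarkov, 1987). Each type class contributes at most one to the normalizer, so the normalizer is at most $(rn_i+1)^{m_i-1}$. The largest likelihood is at least the likelihood under $\bar q_i$. Taking the expected logarithm of $\rho_{q,r}/P$ gives (10).

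For (11), fix $x$ and a function $\Delta$ with $|\Delta|\le1$. Write its orthogonal decomposition (Hoeffding, 1948) under the product measure $q(\cdot|x)$ as $\Delta=\sum_{I\subseteq\{1,..,d\}}\Delta_I$. The component $\Delta_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Then

$$\sum_cq^Z(c|x)\Delta(c)=\sum_Ir^{-|I|}\sum_{(b_i)_{i\in I}}\Delta_I\big((h_{i,b_i}(x_i))_{i\in I}\big).$$

Any two distinct summands are orthogonal, since one of them involves a draw that the other does not. Put $v=\sum_i\mathbb E\Delta_{\{i\}}^2$. Since $\sum_I\mathbb E\Delta_I^2\le1$,

$$\mathbb E_Z\Big(\sum_cq^Z(c|x)\Delta(c)\Big)^2=\sum_Ir^{-|I|}\,\mathbb E\Delta_I^2\le\Delta_\emptyset^2+\frac vr+\frac1{r^2}.\tag{12}$$

We have $|\Delta_\emptyset|\le\|\Delta\|_x$. The function $u=\sum_i\Delta_{\{i\}}$ satisfies $\mathbb E[u\Delta]=\mathbb Eu^2=v$ and $\mathrm{clip}(u)\in\mathcal W$. As $|u-\mathrm{clip}(u)|\le u^2/4$, we get $\|\Delta\|_x\ge3v/4$. Hence (12) is at most $(\|\Delta\|_x+1/r)^2$. Apply this at each point of $T$ with $\Delta=\ell_g(\cdot,y^t)-\ell_{g'}(\cdot,y^t)$, and use the triangle inequality in $\ell_2$. ∎

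**Short descriptions of tables.** The next lemma is where the number of cells disappears.

**Lemma 3.** *For each $\bar m$ there are an alphabet $\mathcal A$ with $\ln|\mathcal A|\lesssim D\Lambda$ and a map from finite words over $\mathcal A$ to tables, both depending only on $\bar m$, $N$ and $l$, with the following property. For every $(q,g)$ and every $T$ of length $2N$, there are tables $g_0,..,g_{k^*}$ such that $g_k$ is described by a word of length $k$, and the errors $\varepsilon_k=\mathrm{dist}(g_k,g)$ satisfy*

$$\varepsilon_{k^*}\le N^{-1/2},\qquad\sum_{k<k^*}\varepsilon_k^2\le V:=784\,M_T(q)\ln n_y.$$

*Proof.* Put $s=14\sqrt{\ln n_y}$ and $\tau=1/(4N^2(1+s))$. Consider the functions

$$\psi(c)=\beta\,w(c)\prod_i\theta_i(c_i),$$

where $\beta\in[0,1]$, $w\in\mathcal W$, and each $\theta_i$ is a distribution on $\{1,..,m_i\}$. They are specified by $2D+1$ real parameters, each in an interval of length at most 4. The distance $\sum_c|\psi(c)-\psi'(c)|$ is at most the $\ell_1$ distance between the parameter vectors. The family therefore has a $\tau$-net in $\ell_1$ of size at most $\lceil4(2D+1)/\tau\rceil^{2D+1}$.

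A letter of $\mathcal A$ is a pair $(\tilde\psi,y)$ consisting of a net element and a label, so $\ln|\mathcal A|\lesssim D\Lambda$. To turn a word into a table, we run the rule of Theorem 2 separately in every cell, as in methods with per-coordinate learning rates (Duchi, Hazan & Singer, 2011). In cell $c$, the letter $(\tilde\psi,y)$ supplies the loss vector $\tilde\psi(c)\,l(\cdot,y)$. The entry of the table is the output of the rule after the last letter.

Now fix $q$, $g$ and $T$. Let $\pi$ attain the minimum in (3), and put $\chi_t=\sum_cq(c|x^t)^2/\pi(c)$. Then $\chi_t\ge1$, and the average of the $\chi_t$ is $M_T\le2N$.

We start from the empty word and append one letter at a time, stopping as soon as $\varepsilon_k\le N^{-1/2}$. Suppose that we have not stopped at step $k$. Write

$$\Delta_t=\ell_{g_k}(\cdot,y^t)-\ell_g(\cdot,y^t),\qquad e_t=\|\Delta_t\|_{x^t}\le1.$$

The average of the $e_t^2$ is $\varepsilon_k^2$, so some $t$ satisfies

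$$\gamma_k:=\frac{e_t^2}{\chi_t}\ge\frac{\varepsilon_k^2}{M_T}\ge\frac1{2N^2}.\tag{13}$$

Let $w$ attain the maximum that defines $e_t$, and set $\psi_k(c)=(e_t/\chi_t)\,w(c)\,q(c|x^t)$. Then

$$\sum_c\psi_k(c)\Delta_t(c)=\gamma_k,\qquad\sum_c\frac{\psi_k(c)^2}{\pi(c)}\le\gamma_k.\tag{14}$$

Append the letter $(\tilde\psi_k,y^t)$, where $\tilde\psi_k$ is a net element within $\tau$ of $\psi_k$.

Suppose that $j$ letters have been appended, and let $\Gamma=\sum_{k<j}\gamma_k$. Apply Theorem 2 in each cell with the comparator $g(\cdot|c)$, and sum over the cells. By the first part of (14) and then the triangle inequality,

$$\Gamma-j\tau\le s\sum_c\Big(\sum_{k<j}\tilde\psi_k(c)^2\Big)^{1/2}\le s\sum_c\Big(\sum_{k<j}\psi_k(c)^2\Big)^{1/2}+sj\tau.$$

By the Cauchy–Schwarz inequality with weights $\pi$ and the second part of (14), the last sum over $c$ is at most $\sqrt\Gamma$. By (13), $(1+s)j\tau=j/(4N^2)\le\Gamma/2$. Therefore $\Gamma\le4s^2$. In view of (13), the process stops and $\sum_{k<k^*}\varepsilon_k^2\le4s^2M_T=V$. ∎

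Note that $\pi$ is used only to choose the letters. A word is decoded without knowledge of $\pi$, $q$ or the sample, so a prior over words can be fixed in advance.

**Two events.** Given $\bar m$, assign probability $2^{-k-1}|\mathcal A|^{-k}$ to each word of length $k$. The negative logarithm of this probability is $\lesssim(k+1)D\Lambda$. We combine it with the prior of Lemma 2 in two ways.

First, apply Theorem 1 at confidence $\delta/2$ to the functions $f_{q^Z,g'}$, indexed by $Z$ and one word. Second, apply Lemma 1 to the functions $f_{q^Z,g'}-f_{q^Z,g''}$, indexed by $Z$ and two words. By Markov's inequality, $\mathbb E_{S'}\xi\le2\sqrt2/\delta$ with probability at least $1-\delta/2$.

Fix a sample $S$ for which both events hold. Fix any $Q=(q,g)$ and any $\eta\in[N^{-1/2},1]$, and write $f=f_{q,g}$. Only $S'$ remains random.

**The chain.** For each $S'$, apply Lemma 3 with $T=(S,S')$. Let $\eta_j=2^{-j}\eta$, and let $J$ be the largest integer with $\eta_J\ge N^{-1/2}$. Then $0\le J\le\Lambda$. For $0\le j\le J$, let $k_j$ be the first index with $\varepsilon_{k_j}\le\eta_j$, and put $f_j=f_{q,g_{k_j}}$. Since $k<k_j$ implies $\eta_j<\varepsilon_k$,

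$$\sum_{j=0}^J\eta_j^2k_j\le\sum_{k<k^*}\ \sum_{j:\,\eta_j<\varepsilon_k}\eta_j^2\le\frac43V.\tag{15}$$

At level $j\ge1$, take $r=\lceil1/\eta_j\rceil\le2/\eta_j\le2\sqrt N$. Use the posterior that draws $Z\sim\rho_{q,r}$ and fixes the words of $g_{k_j}$ and $g_{k_{j-1}}$. The mean function under this posterior is $f_j-f_{j-1}$.

The two tables are at distance at most $3\eta_j$, so by (11) the mean squared norm is at most $16\eta_j^2$. By (10) and $k_{j-1}\le k_j$, the divergence from the prior is $\lesssim B/\eta_j+(k_j+1)D\Lambda$. Lemma 1 gives

$$\sqrt N\,(\hat p'-\hat p)(f_j-f_{j-1})\lesssim\sqrt{\eta_jB}+\eta_j\sqrt{(k_j+1)D\Lambda}+\eta_j\sqrt{\ln\xi}.$$

We sum over $j$. The first and third terms form geometric series. For the second, (15) and the Cauchy–Schwarz inequality give

$$\sum_{j=1}^J\eta_j\sqrt{k_j+1}\le1+\sqrt{4JV/3}\lesssim\sqrt{\Lambda V}.$$

The end of the chain contributes $(\hat p'-\hat p)(f-f_J)\le2\|f-f_J\|_T\le4/\sqrt N$. Altogether,

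$$(\hat p'-\hat p)(f-f_0)\lesssim\sqrt{\frac{\eta B+D\Lambda^2V+\eta^2\ln\xi}N}.$$

We have $\mathbb E_{S'}M_T\le\hat M+\bar M$, so $D\Lambda^2\,\mathbb E_{S'}V\lesssim K$. Also $\mathbb E_{S'}\ln\xi\le\ln(2\sqrt2/\delta)$ and $K\ge2$. Jensen's inequality yields

$$\mathbb E_{S'}(\hat p'-\hat p)(f-f_0)\lesssim\sqrt{\frac{\eta A+K}N}.\tag{16}$$

**The main term.** Put $a=\mathbb E_{S'}\,\hat pf_0$ and $u=\mathbb E_{S'}\,pf_0$. Since $\|f-f_0\|_T\le\eta$, we have $|a-\hat L(Q)|\le2\eta$.

The event of Theorem 1 covers all posteriors, including those that depend on $S'$. Use $Z\sim\rho_{q,1}$ and the word of $g_{k_0}$. By (10) and (15), the divergence from the prior is at most $B+O(D\Lambda V/\eta^2)$. Averaging over $S'$ and using the joint convexity of $\mathrm{kl}$ gives

$$\mathrm{kl}(a\|u)\le\frac{A+O(K/\eta^2)}N.\tag{17}$$

Since $f$ does not depend on $S'$,

$$L(Q)-\hat L(Q)=(u-a)+\mathbb E_{S'}(\hat p'-\hat p)(f-f_0)+\mathbb E_{S'}(\hat p'-p)f_0.$$

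The first term is bounded through (17) and the second by (16). In the third term, the table depends on $S'$ but $q$ does not. By (6), it is at most $\sqrt{2\bar M\ln n_y/N}\lesssim\sqrt{K/N}$. This proves (9).

It remains to derive (8), which is trivial if $A\ge2N$. Otherwise take $\eta=\min\{1,(K/A)^{2/5}\}$. This is at least $N^{-1/2}$, because $K\ge2$. By (9) and Pinsker's inequality,

$$\sqrt{2N}\,\big(L(Q)-\hat L(Q)\big)\le\sqrt{A+O(K/\eta^2)}+O\big(\sqrt{\eta A+K}\big).$$

If $K\ge A$, the square of the right side is $O(K)$. If $K<A$, then $K\le\eta A$ and $K/\eta^2=\sqrt\eta\,A=A^{4/5}K^{1/5}$, so the square is at most $A+O(A^{4/5}K^{1/5})$. Enlarging $\kappa$ gives (8). ∎

## 5. Bounds That Depend on the Sample Alone

In this section we bound $\bar M$ from the sample, uniformly over clusterings. We also give a companion to Theorem 3 with explicit constants, in which the factor $D$ multiplies $B$ instead of $M$.

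For $Z\sim\rho_{q,r}$ define

$$\hat M_r=\Bigg(\sum_c\sqrt{\frac1N\sum_t\mathbb E_Z\,q^Z(c|x^t)^2}\Bigg)^2.$$

Writing $q_i$ for $q_i(c_i|x_i)$, the expectation is $\mathbb E_Zq^Z(c|x)^2=\prod_i\big(q_i^2+q_i(1-q_i)/r\big)$. In particular, $\hat M_r=\hat M$ for deterministic clusterings.

**Theorem 4.** *We always have $\hat M_r\le\min\{\prod_im_i,\ e^{D/r}\hat M\}$. Let $A_r=B_r+\ln(3/\delta)$, with $B_r$ as in (10). With probability at least $1-\delta$, for all $Q$ and all $r\ge1$:*

$$L(Q)\le\hat L(Q)+\sqrt{\frac{2\hat M_r\ln n_y}N}+3\sqrt{\frac{A_r}N},\tag{18}$$

$$\bar M\le11\Big(\hat M_r+\frac{A_r^2}N\Big).\tag{19}$$

*Proof.* Since $\mathbb E_Zq^Z(c|x)^2\le q(c|x)$, the Cauchy–Schwarz inequality gives $\hat M_r\le\prod_im_i$. Next,

$$\sqrt{\mathbb E_Zq^Z(c|x)^2}\le\prod_i\Big(q_i+\frac1{2r}\Big)=\sum_{c'}G(c,c')\,q(c'|x),$$

where $G(c,c')=\prod_i\big(\mathbf 1\{c_i=c'_i\}+\frac1{2r}\big)$. Every column of $G$ sums to $\prod_i(1+\frac{m_i}{2r})\le e^{D/2r}$. Minkowski's inequality over $t$, followed by summation over $c$, gives $\hat M_r\le e^{D/r}\hat M$. We also note that, by Jensen's inequality,

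$$\mathbb E_Z\sqrt{M_S(q^Z)}\le\sqrt{\hat M_r}.\tag{20}$$

To prove (18), let $H_Z(S)=\sup_g(p-\hat p)f_{q^Z,g}-2R_S(q^Z)$. By (6), $\mathbb E_SH_Z\le0$. Replacing one example changes $H_Z$ by at most $3/N$. By the bounded differences inequality, (2) applies to $U=\frac23\sqrt N(H_Z-\mathbb E_SH_Z)$.

Markov's inequality under the prior of Lemma 2, followed by (1), shows that with probability at least $1-\delta/2$ we have $\mathbb E_ZH_Z\le3\sqrt{A_r/N}$ for all $\rho_{q,r}$. Now

$$L(Q)-\hat L(Q)=\mathbb E_Z(p-\hat p)f_{q^Z,g}\le\mathbb E_ZH_Z+2\,\mathbb E_ZR_S(q^Z),$$

and (18) follows from (5) and (20).

To prove (19), write $F(q,S)=\sqrt{NM_S(q)}=\sum_c\|v_c\|_2$, where $v_{c,t}=q(c|x^t)$. Deleting example $t$ decreases $F$ by at most $\sum_cv_{c,t}^2/\|v_c\|_2$. Each of these amounts is at most one, and their sum over $t$ is $F$. Thus $F$ is self-bounding, and (Boucheron, Lugosi & Massart, 2013, Corollary 3.7 and Theorem 6.12)

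$$\mathrm{Var}\,F\le\mathbb EF,\qquad\ln\mathbb Ee^{-F}\le-(1-e^{-1})\,\mathbb EF.$$

Since $F\ge1$, the first inequality gives

$$N\bar M=\mathbb EF^2\le2(\mathbb EF)^2.\tag{21}$$

Apply the second inequality to each $q^Z$, and again use Markov's inequality and (1). With probability at least $1-\delta/2$, for all $q$ and $r$,

$$(1-e^{-1})\,\mathbb E_Z\mathbb E_{S'}F(q^Z,S')\le\mathbb E_ZF(q^Z,S)+A_r\le\sqrt{N\hat M_r}+A_r.$$

The function $F$ is convex in the array $q(c|x)$, so $F(q,S')\le\mathbb E_ZF(q^Z,S')$. Combining this with (21) and $4/(1-e^{-1})^2<11$ gives (19). ∎

With $r=D$, inequality (19) turns Theorem 3 into a bound that depends on the sample alone and holds with probability at least $1-2\delta$. In particular, $\bar M\le41\hat M$ once $N\ge A_D^2$.

With $r=1$, inequality (18) is never worse than the square-root form of (7) by more than a constant factor. With $r=D$, it combines with (8) to give, with probability at least $1-2\delta$,

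$$N\big(L(Q)-\hat L(Q)\big)_+^2\lesssim A+M\ln n_y+D\Lambda+D\min\{B,\ M\Lambda^2\ln n_y\},\tag{22}$$

where $M=\hat M+\bar M$. Up to logarithms, the factor $D$ is therefore paid only on the smaller of the two complexity terms.

## 6. Lower Bounds for Grid Clustering

We now show that the effective number of cells is needed, that the coefficient of $B$ is optimal, and that the two costs do not simply add.

**Theorem 5.** *Consider the zero-one loss with labels $Y\in\{\pm1\}$ that are uniform and independent of the features, so that $L(Q)=1/2$ for all $Q$.*

*(a) For every feature distribution, every $q$ and every $N$:*

$$\mathbb E\sup_g\big(L(q,g)-\hat L(q,g)\big)\ge\tfrac14\sqrt{\bar M/N}.$$

*(b) There are problems with $N\to\infty$ in which, with probability tending to one, some $Q$ satisfies*

$$2N\big(L(Q)-\hat L(Q)\big)_+^2=\tfrac12\sqrt N,\qquad B\le\big(\tfrac12+o(1)\big)\sqrt N,\qquad K=O(\ln^2N).$$

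*(c) There are problems with $d\to\infty$ in which, with probability tending to one, some $Q$ satisfies*

$$N\big(L(Q)-\hat L(Q)\big)_+^2\gtrsim(B+\hat M+\bar M+D\Lambda^2)\ln d.$$

*Proof.* (a) Choosing the best label in each cell gives the gap $\frac1{2N}\sum_c|\sum_ty^tq(c|x^t)|$. By Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976), its expectation is at least $\mathbb EF/(2\sqrt2N)$. Now apply (21).

(b) Take a single feature, uniform on $N^3$ values. With probability tending to one, the observed values are distinct. Use two clusters, identified with the labels, and put $a=N^{-1/4}$. Send each observed value to its label with probability $(1+a)/2$, and send every other value to a uniform cluster. The gap is $a/2$, and

$$B\le N\,\mathrm{kl}\big(\tfrac{1+a}2\,\big\|\,\tfrac12\big)=(1+o(1))\,Na^2/2.$$

Finally, $\hat M,\bar M\le2$, $D=2$ and $\Lambda=O(\ln N)$.

(c) For an integer $u\to\infty$, let $R=2^{6u}$ and $N=Ru$. Draw a uniform "region" $\omega\in\{0,1\}^{6u}$ and independent uniform signs $\zeta_1,..,\zeta_{\sqrt R}$. The features are the $6u$ bits of $\omega$ and the $\sqrt R$ pairs $(\omega,\zeta_j)$. Thus $\ln d=\Theta(u)$.

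For each region, let $j(\omega)$ be an index such that $\zeta_j$ equals the label on all training examples in that region. If there is no such index, choose $j(\omega)$ arbitrarily. The clustering copies the bits of $\omega$. It maps the feature $(\omega,\zeta_j)$ to $\zeta_j$ if $j=j(\omega)$, and to a uniform sign otherwise. The table reads $\omega$ and outputs the cluster of the pair numbered $j(\omega)$.

By Chebyshev's inequality, the region of a given training example contains more than $2u$ examples with probability $O(1/u)$. A region with at most $2u$ examples has no suitable index with probability at most $(1-2^{-2u})^{2^{3u}}\le e^{-2^u}$. Hence $\mathbb E\hat L(Q)\to0$, and $N(L-\hat L)_+^2\ge Ru/16$ with probability tending to one.

On the other hand, $B=(12u+2R)\ln2$. Each $q(\cdot|x)$ is uniform on a fraction $1/(2R)$ of the cells, so (3) with uniform $\pi$ gives $\hat M,\bar M\le2R$. Also $D\Lambda^2=O(\sqrt R\,u^2)$. The sum of the four terms is $O(R)$. ∎

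Part (a) and (6) show that, for binary labels, $\bar M$ measures the cost of the table up to an absolute constant for each individual clustering. By (b), the coefficient of $B$ in (8) cannot be lowered, whatever the value of $\kappa$. By (c), the factor $D\Lambda^2$ in $K$ cannot be replaced by $o(\ln d)$, even if $B$ is given an arbitrarily large constant coefficient.

## 7. Applications

We give two settings in which the grid is exponentially large and $K$ is nearly linear in the dimension. The labels are binary in both.

**Many weakly clustered features.** Let $n_i=n$ and $m_i=2$, and fix $1\le\lambda\le d$. Consider all clusterings with

$$\big|q_i(1|x_i)-\tfrac12\big|\le\tfrac12\sqrt{\lambda/d},$$

together with all tables. This class contains accurate classifiers. Suppose that there are attributes $s_i(X_i)\in\{\pm1\}$ with $\frac1d\sum_iYs_i(X_i)\ge\gamma>0$ almost surely. Bias each cluster toward $s_i$ as far as allowed, and take a majority vote. By Hoeffding's inequality, the error is at most $e^{-\lambda\gamma^2/2}$.

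Throughout the class, $\mu_i\le1+\lambda/d$, so $\hat M,\bar M\le e^\lambda$ by (4). Bounding KL by $\chi^2$ gives $B\le\lambda n$. By Theorem 3, for any data distribution, the gap is at most $\varepsilon$ over the whole class once $N$ exceeds a constant multiple of

$$\frac{\lambda n+e^\lambda d\,\Lambda^2+\ln(1/\delta)}{\varepsilon^2}.$$

Bound (7) needs $N$ of order $2^d$ to guarantee a small gap. Counting the parameters of the clustering would cost order $nd$, even if the table were free.

The term of order $n$ is necessary. Let all features be copies of one uniform variable, let the labels be random, and let $N\le n$. In expectation, a constant fraction of the examples have a value that occurs only once. Biasing the clusters of these values toward their labels, and leaving the others unbiased, gives the majority table a constant expected gap. For fixed $\lambda$ and sufficiently small fixed $\varepsilon$ and $\delta$, the sample size above is therefore optimal up to a constant whenever $n\ge d\Lambda^2$.

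**Dependent features.** Suppose that there are $k$ distributions $\pi_1,..,\pi_k$ on the cells such that every $x$ in the support of $p$ satisfies

$$\sum_c\frac{q(c|x)^2}{\pi_j(c)}\le e^\lambda\quad\text{for some }j.$$

This happens when the features share a hidden topic with $k$ values, and the clusters reveal the topic but little else. Each $\mu_i$ may then be close to $k$, so that even $\prod_i\mu_i$ is exponential in $d$. However, taking $\pi=\frac1k\sum_j\pi_j$ in (3) gives $\hat M,\bar M\le ke^\lambda$, and so

$$K\le2ke^\lambda D\Lambda^2\ln2.$$

The $\pi_j$ may be chosen after seeing the data. Neither the learner nor the prior needs to know the dependency structure.

## 8. Discussion

The number of cells is not what limits the generalization of grid clustering in high dimensions. It can be replaced by the effective number of cells times a factor nearly linear in $\sum_im_i$, while the information term keeps its optimal coefficient. This provides the extension to many dependent features proposed by Seldin and Tishby (2008), for the original model with unrestricted tables.

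Two questions remain. First, we have not optimized $\kappa$, and the value given by the proof is large, so (7) and (18) are better suited to numerical work on small problems. Second, Theorem 5(c) shows that learning the clustering and the table together can cost a factor of $\ln d$ more than the sum of their complexities, whereas (22) allows a factor of order $D$ when the two are comparable. We do not know whether a polylogarithmic factor always suffices.
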